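\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mF{\mathbb{F}}
\def\cF{\mathcal{F}}
\def\hf{\hat{f}}
\def\tf{\tilde{f}}
\def\ErrS{\mathrm{ErrS}}
\def\ErrR{\mathrm{ErrR}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Same-X versus Random-X Regression Beyond Least Squares: Minimax
Lower Bounds for Normal Errors and Counterexamples for Discrete Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosset and Tibshirani showed that least squares predicts no better at new covariate values (Random-X) than at its training values (Same-X), and that ridge regression can reverse this ordering. We determine how far their inequality extends when each setting is allowed its own estimator, with the covariate and error distributions known. For normal errors it extends to every regression problem: for any function class, covariate distribution and sample size $n$, the minimax Random-X risk is at least the minimax Same-X risk. Moreover, for normal errors of variance $\sigma^2$, a minimax Same-X risk of $\gamma\sigma^2$ with $\gamma<1$ forces a gap of at least $\sigma^2\gamma^2/(1-\gamma)-O_\gamma(\sigma^2/n)$. The leading term is the limiting excess variance in the RCp criterion, so linear regression with normal covariates is asymptotically the most favorable case among all function classes. For every discrete error distribution, including a rounded normal, both statements fail. For each $n$ and each nonatomic covariate distribution, we construct a finite class whose minimax Random-X risk is arbitrarily close to zero and whose minimax Same-X risk is arbitrarily close to its largest possible value, $\sigma^2$. Finally, for bounded errors, the inequality holds up to a constant depending only on the error distribution if and only if that distribution is not singular.
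\end{abstract}

\section{Introduction}

A regression method can be asked to recover the regression function at the training covariates, or to predict it at a new draw. \citet{rt} call these the Same-X and Random-X settings, and write $\ErrS$ and $\ErrR$ for the two prediction errors. For least squares they prove that $\ErrR\geq\ErrS$. With normal covariates and $p/n\to\gamma\in(0,1)$, they find that the variance part of the gap tends to $\sigma^2\gamma^2/(1-\gamma)$, which is asymptotically what their RCp criterion adds to Mallows' Cp. They also show that ridge regression can have $\ErrR<\ErrS$, and they note that empirical process theory leaves the sign of the gap undetermined.

Their inequality therefore cannot be extended to all estimators. But a negative gap for one estimator may only mean that its fitted values are poor. We ask whether the Random-X {\it problem} can be easier than the Same-X problem, and if not, how much harder it must be. We allow arbitrary function classes, treat the covariate and error distributions as known, and obtain the following answers.
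\begin{enumerate}
\item[(i)] With normal errors, the Random-X error of any estimator can be matched by the Same-X error of another estimator, from the same $n$ observations, for all regression functions at once (Theorem \ref{thm:sign}).
\item[(ii)] With normal errors, the gap between the minimax errors is at least $\sigma^2\gamma^2/(1-\gamma)-O_\gamma(\sigma^2/n)$, where $\gamma<1$ is now the minimax Same-X risk divided by $\sigma^2$ (Theorem \ref{thm:gap}). The leading term is optimal, and the remainder cannot in general be replaced by $o(1/n)$.
\item[(iii)] With any discrete error distribution, there are classes, depending on $n$, for which prediction at new points is nearly perfect, while no estimator improves appreciably on the raw responses at the training points (Theorem \ref{thm:discrete}).
\item[(iv)] With bounded errors, the ordering of the minimax risks holds up to a constant factor, uniformly over problems, exactly when the error distribution has an absolutely continuous component (Theorem \ref{thm:const}).
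\end{enumerate}

\subsection{Notation and assumptions}

We observe
$$
y_i=f(x_i)+\epsilon_i,\quad i=1,\ldots,n,
$$
where the $x_i$ are i.i.d.\ from a distribution $Q$ on $\mR^p$ and $f\in L_2(Q)$. The errors are independent of the covariates and i.i.d.\ from a distribution $\nu$ with mean zero and variance $\sigma^2\in(0,\infty)$. We write $X,Y$ for the training covariates and responses, $f(X)=(f(x_1),\ldots,f(x_n))$, and $(x_0,y_0)$ for an independent pair from the same model. The Same-X and Random-X {\it risks} of an estimator $\hf$ are
$$
S(\hf,f)=\frac1n\mE\|\hf(X)-f(X)\|^2,\qquad
R(\hf,f)=\mE\big(\hf(x_0)-f(x_0)\big)^2,
$$
so that $\ErrS=\sigma^2+S(\hf,f)$ and $\ErrR=\sigma^2+R(\hf,f)$. For a nonempty class $\cF\subseteq L_2(Q)$, the minimax risks are
$$
S_n(\cF)=\inf_{\hf}\sup_{f\in\cF}S(\hf,f),\qquad
R_n(\cF)=\inf_{\hf}\sup_{f\in\cF}R(\hf,f).
$$
For a prior $\pi$ on $f$, we denote the Bayes risks by $S_n(\pi)$ and $R_n(\pi)$.

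Estimators may depend on $Q$, $\nu$ and $\cF$. To specify a Same-X estimator it is enough to give a possibly randomized vector of fitted values, since averaging over the randomization and over tied covariates does not increase the risk. Taking this vector to be $Y$ shows that $S_n(\cF)\leq\sigma^2$. The letter $K$ denotes a universal constant that may change from line to line.

\subsection{Related work}

The closest results concern linear and Gaussian models. For the class of all linear functions with normal errors, \citet{mourtada} proves that least squares is minimax in the Random-X setting whenever it is well-defined, and that $R_n(\cF)\geq\sigma^2p/(n-p+1)$ for every $Q$ with invertible second moment matrix. Thus normal covariates are nearly the best design {\it for the linear class}. For Gaussian process priors, the bounds of \citet{ov} imply $S_n(\pi)\leq R_n(\pi)$. Both works rely on explicit matrix formulas for the risk, which are unavailable for general classes and priors.

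For general classes, entropy methods give minimax rates under boundedness and complexity conditions \citep{yb,rst}; see \citet{birge} for difficulties with unbounded functions. Such results hold up to constants, and do not give the sign or size of the gap. For particular estimators, \citet{pdt} point out that a generalizing interpolator has Same-X risk $\sigma^2$ and vanishing Random-X risk. In our counterexample the Same-X risk stays near $\sigma^2$ for {\it every} estimator.

There is an elementary comparison between different sample sizes. Given $n+1$ observations, take as the $i$th fitted value $h y_i+(1-h)\hf^{(-i)}(x_i)$, where $\hf^{(-i)}$ is the leave-one-out fit. Its risk is $h^2\sigma^2+(1-h)^2R(\hf,f)$, and optimizing over $h$ gives
\begin{equation}
\label{eq:loo}
S_{n+1}(\cF)\leq\frac{\sigma^2R_n(\cF)}{\sigma^2+R_n(\cF)}
\end{equation}
for any error distribution. For the linear class this is Mourtada's bound, and we claim no novelty for it. Our subject is the comparison at the {\it same} sample size. We will see that \eqref{eq:loo} fails completely for discrete errors when $S_{n+1}$ is replaced by $S_n$, and that even for normal errors $S_n(\cF)-S_{n+1}(\cF)$ can be nearly $\sigma^2$.

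We borrow several tools. The derivative formula \eqref{eq:deriv} is a special case of Theorem 2 of \citet{pp}, which builds on \citet{gsv}. The link between Bayes risk and Fisher information goes back to \citet{brown}, and our integrations by parts are related to the second-order Stein formula of \citet{bz}. Lemma \ref{lem:poincare} adapts the Lyapunov approach to Poincar\'e inequalities \citep{bbcg}. The counterexample uses the secret sharing scheme of \citet{shamir}.

\section{Nonnegativity of the gap for normal errors}
\label{sec:sign}

In this section and the next, $\nu=N(0,\sigma^2)$. In the proofs we rescale so that $\sigma=1$.

\subsection{From Bayes risks to risk functions}

We first record a form of the classical minimax theorem \citep{wald} that places no conditions on $\cF$.

\begin{lem}
\label{lem:dual}
Assume normal errors, and let $b:\cF\to[0,\infty)$. If $S_n(\pi)\leq\int b\,d\pi$ for every finitely supported prior $\pi$ on $\cF$, then some estimator $\tf$ satisfies $S(\tf,f)\leq b(f)$ for all $f\in\cF$.
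\end{lem}

\begin{proof}
Fix $f_0\in\cF$, and let $\mathcal H$ be the Hilbert space of fitted value vectors $u(X,Y)\in\mR^n$ that are square integrable under $f_0$. The laws of $(X,Y)$ under different $f$ are mutually absolutely continuous. Hence each $S(\cdot,f)$ is well-defined on $\mathcal H$. It is convex, and lower semicontinuous by Fatou's lemma. The sets $\{u:S(u,f)\leq b(f)+\delta\}$, for $f\in\cF$ and $\delta>0$, are therefore weakly closed, and those with $f=f_0$ are weakly compact. So it suffices to show that these sets have a common point for finitely many functions $f_0,\ldots,f_m$ and a single $\delta$.

Let $\mathcal C\subseteq\mR^{m+1}$ consist of the vectors that dominate $(S(u,f_j))_{j=0}^m$ coordinatewise for some $u\in\mathcal H$. This set is nonempty and convex. If it does not contain $(b(f_j)+\delta)_{j=0}^m$, then there is a nonzero vector $\pi$ with
$$
\sum_j\pi_jv_j\geq\sum_j\pi_j\big(b(f_j)+\delta\big)\quad\text{for all $v\in\mathcal C$}.
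$$
Since $\mathcal C$ is closed under increasing any coordinate, $\pi$ is nonnegative, and we normalize it to be a prior. Its Bayes estimator takes values in the convex hull of the $f_j(X)$, so its risk vector is finite and belongs to $\mathcal C$. Thus $S_n(\pi)\geq\int b\,d\pi+\delta$, a contradiction.
\end{proof}

\subsection{A covariance formula for the gap}

We compare the two settings by gradually moving one observation from a training point to the test point. Draw $f\sim\pi$. For $t\in[0,1]$, suppose we see $x_0,\ldots,x_n$, the responses $y_2,\ldots,y_n$, and
\begin{equation}
\label{eq:path}
\sqrt t\,f(x_0)+\epsilon_0,\qquad\sqrt{1-t}\,f(x_1)+\epsilon_1.
\end{equation}
Let $C_{ij}(t)$ be the posterior covariance of $f(x_i)$ and $f(x_j)$ in this experiment.

\begin{thm}
\label{thm:sign}
Assume normal errors, and let $n\geq1$ and $Q$ be arbitrary.
\begin{enumerate}
\item[(i)] For every finitely supported prior $\pi$,
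$$
R_n(\pi)-S_n(\pi)=\frac1{2\sigma^2}\int_0^1
\mE\big[C_{00}(t)^2+C_{11}(t)^2-2C_{01}(t)^2\big]\,dt\geq0.
$$
\item[(ii)] For every estimator $\hf$ there is an estimator $\tf$ such that $S(\tf,f)\leq R(\hf,f)$ for all $f\in L_2(Q)$. In particular, $R_n(\cF)\geq S_n(\cF)$ for every class $\cF$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on the covariates and write $\theta_j=f(x_j)$. Consider observations $a_j\theta_j+\epsilon_j$, $j=0,\ldots,n$, with posterior mean $\hat\theta$ and posterior covariance $C$. Let $m_i=\mE(\theta_i-\hat\theta_i)^2$. By Bayes' formula, the derivative of $\hat\theta_i$ in the $j$th observation is $a_jC_{ij}$. The prior has finite support, so we may differentiate under the expectation:
$$
\frac{\partial m_i}{\partial a_j}
=-2\,\mE\Big[(\theta_i-\hat\theta_i)\Big(a_jC_{ij}\theta_j+\frac{\partial\hat\theta_i}{\partial a_j}\Big)\Big]
=-2a_j\,\mE C_{ij}^2.
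$$
Here $\partial\hat\theta_i/\partial a_j$ is taken with the observations held fixed. It is a function of the observations, and hence orthogonal to $\theta_i-\hat\theta_i$. Thus, for $a_j>0$,
\begin{equation}
\label{eq:deriv}
\frac{\partial m_i}{\partial(a_j^2)}=-\mE C_{ij}^2.
\end{equation}
Along the path \eqref{eq:path} we have $a_0^2=t$ and $a_1^2=1-t$, so
$$
\frac d{dt}(m_1-m_0)=\mE\big[C_{00}^2+C_{11}^2-2C_{01}^2\big].
$$
The integrand is nonnegative because $C_{01}^2\leq C_{00}C_{11}$. Now integrate over $t$ and over the covariates. At $t=0$, the averages of $m_1$ and $m_0$ are $S_n(\pi)$ and $R_n(\pi)$, respectively. At $t=1$ they are interchanged. This proves (i).

For (ii), apply Lemma \ref{lem:dual} with $b(f)=R(\hf,f)$, on the class of functions where this is finite. Its hypothesis holds since $S_n(\pi)\leq R_n(\pi)\leq\int b\,d\pi$.
\end{proof}

In particular, when ridge regression has $\ErrR<\ErrS$ under normal errors, this does not reflect any advantage of the Random-X problem. A single estimator attains, in the Same-X setting and for every $f$, an error no larger than the Random-X error of ridge regression.

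\section{The smallest possible gap for normal errors}
\label{sec:gap}

For the linear class, $S_n(\cF)/\sigma^2=p/n$. We now show that for any class, this ratio forces the gap that $p/n$ produces in least squares with normal covariates.

\subsection{A Poincar\'e inequality with a remainder}

We will need to control how much the fitted values change when one response is added. The predictive distribution of that response can be multimodal, so its Poincar\'e constant can be arbitrarily large. The next lemma charges the failure to the distance of its score from a linear function. It will be important that this distance carries a small coefficient.

\begin{lem}
\label{lem:poincare}
Let $0<c\leq1$ and $u=e+z$, where $e$ is finitely supported and $z\sim N(0,1)$ is independent of $e$. Let $q$ be the density of $u$, and set $d=-q'(u)/q(u)-cu$. For every Lipschitz $\psi:\mR\to\mR^n$ with $\|\psi\|\leq1$,
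$$
\mE\|\psi(u)-\mE\psi(u)\|^2\leq A_c\,\mE\|\psi'(u)\|^2+\frac14\mE d^2,
\qquad A_c=\frac{36}c\exp(72/c^2).
$$
\end{lem}

\begin{proof}
For bounded Lipschitz $\phi$, evaluated at $u$, integration by parts gives
$$
c\,\mE\big[u^2\|\phi\|^2\big]=\mE\|\phi\|^2+\mE\big[u\phi^T(2\phi'-d\phi)\big].
$$
The last term is at most $\frac c2\mE[u^2\|\phi\|^2]+\frac1{2c}\mE\|2\phi'-d\phi\|^2$. As $c\leq1$, we obtain
\begin{equation}
\label{eq:lyap}
c^2\,\mE\big[u^2\|\phi\|^2\big]\leq2\,\mE\|\phi\|^2+\mE\|2\phi'-d\phi\|^2.
\end{equation}
Let $L=6/c$. If $\mP(|e|>L)\geq1/2$, then $c^2\mE u^2\geq18$. Taking $\phi$ to be a constant unit vector in \eqref{eq:lyap} gives $\mE d^2\geq16$, and the lemma holds since its left side is at most 1.

Otherwise, $q\geq\exp(-2L^2)/(2\sqrt{2\pi})$ on $[-L,L]$. Take $\phi=\psi-\psi(0)$, so that $\|\phi\|\leq2$ and
$$
M:=\sup_{|t|\leq L}\|\phi(t)\|^2\leq L\int_{-L}^L\|\psi'(t)\|^2\,dt
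\leq2\sqrt{2\pi}\,L\exp(2L^2)\,\mE\|\psi'\|^2.
$$
Splitting according to whether $|u|\leq L$, and then using \eqref{eq:lyap},
$$
36\,\mE\|\phi\|^2\leq36M+c^2\mE\big[u^2\|\phi\|^2\big]
\leq36M+2\,\mE\|\phi\|^2+8\,\mE\|\psi'\|^2+8\,\mE d^2.
$$
Hence $\mE\|\phi\|^2\leq6L\exp(2L^2)\,\mE\|\psi'\|^2+\mE d^2/4$, which implies the result.
\end{proof}

\subsection{A lower bound for every function class}

\begin{thm}
\label{thm:gap}
Assume normal errors, and let $n\geq1$, $Q$ and $\cF$ be arbitrary. If $S_n(\cF)\geq\gamma\sigma^2$ with $0\leq\gamma<1$, then
$$
R_n(\cF)\geq\sigma^2\bigg(\gamma+\frac{\gamma^2}{1-\gamma}-\frac{C_\gamma}n\bigg),
\qquad C_\gamma=\exp\bigg(\frac K{(1-\gamma)^2}\bigg),
$$
where $K$ is a universal constant.
\end{thm}

\begin{proof}
The main task is to show that every finitely supported prior $\pi$ satisfies
\begin{equation}
\label{eq:bayes}
S_n(\pi)\leq\frac R{1+R}+\frac{\exp(K(1+R)^2)}n,\qquad R=R_n(\pi).
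\end{equation}
The idea is that one more observation can be very useful only if the leave-one-out bound \eqref{eq:loo} has a correspondingly large amount of slack.

\medskip\noindent{\it Decomposing the Bayes risk.}
Let $N=n+1$, draw $f\sim\pi$, and write $y=(y_0,\ldots,y_n)$ and $\epsilon=(\epsilon_0,\ldots,\epsilon_n)$. All conditional expectations below also condition on $x_0,\ldots,x_n$, while $\mE$ alone averages over everything. Given the covariates, the density $h$ of $y$ is a finite normal mixture. Define
$$
w=-\nabla\log h(y)=\mE(\epsilon\,|\,y),\qquad
H=\nabla w=I-\Cov(\epsilon\,|\,y)\preceq I.
$$
For a smooth vector field $u(y)$ that grows at most polynomially along with its derivatives, integration by parts gives
\begin{equation}
\label{eq:ibp}
\mE[w^Tu]=\mE[\mathrm{div}\,u].
\end{equation}
We apply this given the covariates and then average. Averaging is justified in each use below, because Jensen's inequality shows that $w$ and $H$ have finite moments of all orders.

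Let $r_i=y_i-\mE(f(x_i)\,|\,y_{-i})$ be the leave-one-out residuals, and set
$$
c=\frac1{1+R},\qquad\Delta=w-cr,\qquad
\Lambda=\mE\Delta_0^2,\qquad D=\mE\,\Var(w_1\,|\,y_{-0}).
$$
We have $\mE r_i^2=1/c$. Also $\partial r_i/\partial y_i=1$, so $\mE[w_ir_i]=1$ by \eqref{eq:ibp}. Expanding $\Lambda$ and using exchangeability gives $\mE w_i^2=c+\Lambda$ for every $i$. Therefore
\begin{equation}
\label{eq:decomp}
S_n(\pi)=\mE\,\Var(\epsilon_1\,|\,y_{-0})
=1-\mE\big[\mE(w_1\,|\,y_{-0})^2\big]=\frac R{1+R}+D-\Lambda.
\end{equation}
Here $D$ is the benefit of one more observation, and $\Lambda$ is the slack.

\medskip\noindent{\it Bounding posterior covariances by the slack.}
We claim that
\begin{equation}
\label{eq:offdiag}
\mE H_{01}^2\leq K\Big(\frac1n+\sqrt{\frac\Lambda n}\Big).
\end{equation}
Set $T=\mE\|H\|_F^2$, $W=\|w\|^2-\mE\|w\|^2$, $v=\mE W^2$, and
$$
\xi=\|w\|^2-\tr(H)=\mE\big(\|\epsilon\|^2-N\,\big|\,y\big).
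$$
The last expression shows that $\mE\xi=0$ and $\mE\xi^2\leq2N$. By symmetry of the third derivatives of $\log h$, the field $\tr(H)w-Hw$ has divergence $\tr(H)^2-\|H\|_F^2$. Applying \eqref{eq:ibp} to this field and to $\|w\|^2w$ gives, respectively,
$$
T=\mE[w^THw]-\mE[\xi\,\tr(H)],\qquad
\mE\big[\xi\|w\|^2\big]=2\,\mE[w^THw].
$$
Substituting $\tr(H)=\|w\|^2-\xi$, we find
\begin{equation}
\label{eq:T}
T=\mE\xi^2-\tfrac12\mE[\xi W]\leq2N+\sqrt{Nv/2}.
\end{equation}

To bound $v$, apply \eqref{eq:ibp} to $Wr$. Since $\mathrm{div}\,r=N$, $\mE W=0$ and $\nabla W=2Hw$, this gives $\mE[Ww^Tr]=2\,\mE[r^THw]$. Consequently, with $G=|W|+2\|H\|_F$,
\begin{align*}
v=\mE\big[W\|w\|^2\big]
&=\mE[Ww^T\Delta]+2\,\mE[(w-\Delta)^THw]\\
&\leq2N+\sqrt{N\Lambda}\,\big(\mE[\|w\|^2G^2]\big)^{1/2},
\end{align*}
where we used $H\preceq I$, $\mE\|w\|^2\leq N$ and $\mE\|\Delta\|^2=N\Lambda$. Next,
$$
\mE[\|w\|^2G^2]\leq4N\,\mE G^2+\big(\mE(\|w\|^2-4N)_+^2\big)^{1/2}(\mE G^4)^{1/2}.
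$$
By Jensen's inequality and a chi-squared tail bound, $\mE(\|w\|^2-4N)_+^2\leq\mE(\|\epsilon\|^2-4N)_+^2\leq K\exp(-N/2)$. Also $G\leq3N+2\,\mE(\|\epsilon\|^2\,|\,y)$, so $\mE G^4\leq KN^4$. The second term in the last display is thus at most $K$. For the first, \eqref{eq:T} gives $\mE G^2\leq2v+8T\leq K(v+N)$. Altogether,
$$
v\leq2N+KN\sqrt{\Lambda(v+N)},
$$
and hence $v\leq K(N+N^2\Lambda)$. Returning to \eqref{eq:T}, we get $T\leq K(N+N^{3/2}\sqrt\Lambda)$. Exchangeability gives $Nn\,\mE H_{01}^2\leq T$, which proves \eqref{eq:offdiag}.

\medskip\noindent{\it Bounding the benefit of one more observation.}
Let $\bar w=(w_1,\ldots,w_n)/\sqrt n$, define $\bar\epsilon$ likewise, and let $\psi$ be the projection of $\bar w$ onto the unit ball. By Jensen's inequality,
$$
\mE\|\bar w-\psi\|^2\leq\mE(\|\bar\epsilon\|-1)_+^2
\leq\tfrac14\Var(\|\bar\epsilon\|^2)=\frac1{2n}.
$$
Given $y_{-0}$ and the covariates, $u=r_0$ has the form required in Lemma \ref{lem:poincare}, with $d=\Delta_0$. As a function of $u$, the vector $\psi$ is Lipschitz, since $H$ is bounded given the covariates. Projection is a contraction, so $\|\psi'\|^2\leq\sum_{j=1}^nH_{0j}^2/n$ almost everywhere. The lemma now yields
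$$
D=\mE\|\bar w-\mE(\bar w\,|\,y_{-0})\|^2
\leq2\,\mE\|\psi-\mE(\psi\,|\,y_{-0})\|^2+\frac1n
\leq2A_c\,\mE H_{01}^2+\frac\Lambda2+\frac1n.
$$
Inserting \eqref{eq:offdiag} and maximizing over $\Lambda\geq0$,
$$
D-\Lambda\leq KA_c\Big(\frac1n+\sqrt{\frac\Lambda n}\Big)-\frac\Lambda2\leq\frac{KA_c^2}n.
$$
Together with \eqref{eq:decomp}, this proves \eqref{eq:bayes}.

\medskip\noindent{\it Passing to minimax risks.}
Now let $R=R_n(\cF)$. Since $\gamma+\gamma^2/(1-\gamma)=\gamma/(1-\gamma)$, we may assume $R<\gamma/(1-\gamma)$, that is, $1+R<1/(1-\gamma)$. Every finitely supported prior on $\cF$ has $R_n(\pi)\leq R$, and the bound \eqref{eq:bayes} is increasing in $R$. Lemma \ref{lem:dual}, with $b$ constant, shows that $S_n(\cF)$ obeys the same bound. Thus
$$
\frac\gamma{1-\gamma}-R=\frac{1+R}{1-\gamma}\Big(\gamma-\frac R{1+R}\Big)
\leq\frac{\exp(K/(1-\gamma)^2)}{(1-\gamma)^2\,n},
$$
and enlarging $K$ completes the proof.
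\end{proof}

For example, with normal errors, if the minimax Same-X risk is $\sigma^2/2$, then the minimax Random-X risk is at least $\sigma^2(1-O(1/n))$. No convexity, smoothness or boundedness of the class is needed.

\subsection{Sharpness}

Let $\cF$ be the linear class, with $X$ of full column rank almost surely. Then $S_n(\cF)=\sigma^2p/n$. Indeed, least squares attains this value, and the Bayes risk under an $N(0,\tau I)$ prior on the coefficients increases to it as $\tau\to\infty$. For standard normal covariates and $p<n-1$, the Random-X risk of least squares is $\sigma^2p/(n-p-1)$ \citep[Theorem 2]{rt}. Taking $p=\lceil\gamma n\rceil$ and comparing with Theorem \ref{thm:gap} gives the following.

\begin{cor}
Assume normal errors and fix $\gamma\in(0,1)$. As $n\to\infty$, the infimum of $R_n(\cF)$ over all $p$, $Q$ and $\cF$ with $S_n(\cF)\geq\gamma\sigma^2$ is
$$
\frac{\sigma^2\gamma}{1-\gamma}+O_\gamma\Big(\frac{\sigma^2}n\Big).
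$$
\end{cor}

A negative remainder of order $1/n$ is needed in Theorem \ref{thm:gap}, already for linear classes.

\begin{prop}
Let $\cF$ be the linear class, let $Q$ be uniform on the sphere of radius $\sqrt p$, and let $p/n=\gamma=1/8$. There is a constant $\kappa>0$ such that $R_n(\cF)\leq\sigma^2(\gamma/(1-\gamma)-\kappa/n)$ for all large $p$.
\end{prop}

\begin{proof}
Let $d_i\sim\chi^2_p/p$ be independent of each other and of $X$, so that the vectors $\sqrt{d_i}\,x_i$ are standard normal. Set $A_k=\sum_{i\leq k}d_ix_ix_i^T+\sum_{i>k}x_ix_i^T$. The Random-X risk of least squares is $\mE\,\tr(A_0^{-1})$, whereas
$$
\mE\,\tr(A_n^{-1})=\frac p{n-p-1}=\frac\gamma{1-\gamma}+\frac{\gamma+o(1)}{n(1-\gamma)^2}.
$$
Fix $k$, and let $B=A_{k-1}-x_kx_k^T$, $s=x_k^TB^{-1}x_k$ and $a=x_k^TB^{-2}x_k\geq s^2/p$. By the Sherman--Morrison formula,
$$
\tr(A_k^{-1})-\tr(A_{k-1}^{-1})
=\frac{a(1-d_k)}{(1+s)^2}+\frac{as(1-d_k)^2}{(1+s)^2(1+d_ks)}.
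$$
The first term has mean zero given $B,x_k$, so the expected increment is at least
$$
\frac1p\,\mE\frac{s^3(1-d_k)^2}{(1+s)^2(1+d_ks)}.
$$
The integrand is increasing in $s$, and $s\geq p^2/(x_k^TBx_k)$ by Cauchy--Schwarz. Given $x_k$, this last denominator is a sum of $n-1$ independent terms with mean $p$ and variance at most $3p^2$. Hence $p^2/(x_k^TBx_k)\to\gamma$ in probability, uniformly in $k$. Since $\sqrt p(d_k-1)$ converges in law to $N(0,2)$, Fatou's lemma bounds each expected increment below by $(2-o(1))\gamma^3/(p^2(1+\gamma)^3)$. Summing over $k$,
$$
\mE\,\tr(A_0^{-1})\leq\frac\gamma{1-\gamma}
-\frac\gamma n\bigg(\frac2{(1+\gamma)^3}-\frac1{(1-\gamma)^2}-o(1)\bigg).
$$
At $\gamma=1/8$ the quantity in parentheses has a positive limit.
\end{proof}

\section{The effects of nonnormal errors}
\label{sec:nonnormal}

The least squares inequality of \citet{rt} and the bound \eqref{eq:loo} use only the mean and variance of the errors. One might expect the same of Theorems \ref{thm:sign} and \ref{thm:gap}. This is false.

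\subsection{A complete reversal for discrete errors}

The construction assigns a secret number to each small cell of covariate space. Every response reveals, through a tiny shift, one share of the secret of each {\it other} cell. Any $n$ shares determine a secret, while $n-1$ shares say nothing about it. A test point then benefits from $n$ shares, and a training point from only $n-1$.

\begin{thm}
\label{thm:discrete}
Assume that $\nu$ is concentrated on a countable set and that $Q$ has no atoms. For every $n\geq1$ and $\delta\in(0,1)$, there is a finite class $\cF$ of bounded functions with
$$
R_n(\cF)\leq\delta\sigma^2\quad\text{and}\quad S_n(\cF)\geq(1-\delta)\sigma^2.
$$
\end{thm}

\begin{proof}
Let $\Gamma$ be the countable additive group generated by the atoms of $\nu$.

\medskip\noindent{\it A prior for the secrets.}
If $a$ is a sum of $k$ independent copies of $\epsilon$, and is independent of $\epsilon$, then exchangeability gives $\mE(\epsilon\,|\,a+\epsilon)=(a+\epsilon)/(k+1)$. Writing $\alpha$ for the law of $a$, we thus have
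$$
\frac{k\sigma^2}{k+1}=\mE\,\Var(a\,|\,a+\epsilon)
=\sum_{y\in\Gamma}\min_{b\in\mR}\sum_{a\in\Gamma}\alpha(a)\nu(y-a)(a-b)^2.
$$
Restrict the inner sum to finite sets increasing to $\Gamma$. Each minimum increases to its unrestricted value, because the three coefficients of the quadratic in $b$ converge. The whole expression converges by monotone convergence, and renormalizing the restricted weights can only increase it. Taking $k$ large, we obtain a distribution $\alpha$ on a finite set $A\subset\Gamma$ for which
\begin{equation}
\label{eq:secret}
\mE\,\Var(a\,|\,a+\epsilon)\geq(1-\delta/2)\sigma^2.
\end{equation}

\medskip\noindent{\it The class.}
Partition $\mR^p$ into cells $1,\ldots,m$, each of $Q$-measure $1/m$. Take a prime $\ell>\max(m,|A|)$ and an injection $\iota$ of $A$ into the field $\mF_\ell$. Given $\eta>0$, choose a map $t:\mF_\ell^{m-1}\to[0,\eta]$ whose values lie in distinct cosets of $\Gamma$. This is possible because $\Gamma$ is countable.

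A member of $\cF$ is specified by secrets $a_1,\ldots,a_m\in A$ and polynomials $P_1,\ldots,P_m$ over $\mF_\ell$, of degree at most $n-1$, with $P_j(0)=\iota(a_j)$. The {\it label} of cell $j$ is $s_j=(P_k(j))_{k\neq j}$, and the function is
$$
f(x)=a_j+t(s_j)\quad\text{for $x$ in cell $j$}.
$$

\medskip\noindent{\it Random-X risk.}
A response from cell $j$ lies in $t(s_j)+\Gamma$, so it determines $s_j$. Suppose $x_0,\ldots,x_n$ fall in distinct cells, with $x_0$ in cell $j$. The training labels give the values of $P_j$ at $n$ distinct points. They therefore determine $P_j$ and $a_j$, and predicting $a_j$ has error at most $\eta$. In all other cases, predict zero. This shows
$$
R_n(\cF)\leq\eta^2+\frac{n(n+1)}{2m}\Big(\max_{a\in A}|a|+\eta\Big)^2.
$$

\medskip\noindent{\it Same-X risk.}
Draw the secrets independently from $\alpha$, and all nonconstant coefficients independently and uniformly from $\mF_\ell$. Condition on $X$, and suppose that $x_i$ is the only training point in its cell $j$. Let $U$ consist of the polynomials $P_k$ for $k\neq j$, the errors other than $\epsilon_i$, and the values of $P_j$ at the indices of the other occupied cells.

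These indices are at most $n-1$ distinct nonzero elements of $\mF_\ell$. By polynomial interpolation, the values of $P_j$ there are jointly uniform, whatever the value of $P_j(0)$. Hence $U$ is independent of $(a_j,\epsilon_i)$. Moreover, $t(s_j)$ is a function of $U$, and $Y$ is a function of $(U,a_j+\epsilon_i)$. The Bayes risk for $f(x_i)$ is thus at least the quantity in \eqref{eq:secret}. Each $x_i$ is alone in its cell with probability at least $1-n/m$, so
$$
S_n(\cF)\geq(1-n/m)(1-\delta/2)\sigma^2.
$$
The set $A$ does not depend on $m$ or $\eta$. Taking $\eta$ small and $m$ large completes the proof.
\end{proof}

The theorem applies to random signs, and to normal errors rounded to an arbitrarily fine grid. Two variations are worth recording.

First, a smooth density does not restore Theorem \ref{thm:sign}. Keep $n$ and $\cF$ as above, and add independent $N(0,\tau^2)$ noise to the errors. The Same-X Bayes risk cannot decrease. For prediction, round each response to the nearest point of a finite set that contains every sum of a function value and one of the $k$ most probable atoms of $\nu$. For $k$ large and then $\tau$ small, this recovers all the unperturbed responses with probability arbitrarily close to 1. Our predictor is bounded, if we let it return zero when decoding fails, so its risk increases by an arbitrarily small amount. Thus, for each $n$ and $\delta$, the conclusion of Theorem \ref{thm:discrete} also holds for some smooth positive error density.

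Second, with normal errors we can have $S_n(\cF)\geq(1-\delta)\sigma^2$ and $S_{n+1}(\cF)\leq\delta\sigma^2$. A finite prior satisfying \eqref{eq:secret} exists by Lemma \ref{lem:dual}, since the minimax risk for a single normal mean is $\sigma^2$. Use the same construction, but let the values of $t$ be $L,2L,\ldots,\ell^{m-1}L$. The lower bound on $S_n(\cF)$ is unchanged. With $n+1$ points in distinct cells, rounding recovers the labels, and hence every $f(x_i)$, except with probability exponentially small in $L^2$; the loss on that event is $O(L^2)$. If two points share a cell, return $Y$. Taking $m$ and then $L$ large gives the claim. So our results for normal errors cannot be deduced from \eqref{eq:loo} by treating $S_n$ and $S_{n+1}$ as uniformly close.

\subsection{Comparison up to a constant}

The tiny shifts in Theorem \ref{thm:discrete} are useful because they can be read without error. An absolutely continuous component in $\nu$ prevents this, and it permits an explicit conversion of predictions into fitted values.

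\begin{thm}\mbox{}
\label{thm:const}
\begin{enumerate}
\item[(i)] Suppose $\nu$ has a nonzero absolutely continuous component. There is a constant $C_\nu$ such that, for every $n$, $Q$, $\rho>0$ and estimator $\hf$, some estimator $\tf$ satisfies
$$
S(\tf,f)\leq C_\nu(1+\rho^2)R(\hf,f)+2\,\mE\big(\|\epsilon\|/\sqrt n-\rho\big)_+^2
\quad\text{for all $f\in L_2(Q)$},
$$
where $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$.
\item[(ii)] Suppose $\nu$ is singular with respect to Lebesgue measure. For every $n$, nonatomic $Q$ and $C<\infty$, some uniformly bounded class has $S_n(\cF)>CR_n(\cF)$.
\end{enumerate}
In particular, for bounded errors, there is a constant $C$ with $S_n(\cF)\leq CR_n(\cF)$ for all $n,Q,\cF$ if and only if $\nu$ is not singular.
\end{thm}

\begin{proof}
We treat the two cases separately.

\medskip\noindent{\it Nonsingular errors.}
Write $\nu\geq\alpha\mu$, where $\alpha>0$ and $\mu$ is a probability measure with a density. Translation is continuous in $L_1$. Hence there is $t_0>0$ such that translating $\mu$ by at most $t_0$ changes the probability of every set by at most $1/4$.

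Draw $x_0\sim Q$. For $s\in\mR$, replace the $i$th training pair by $(x_0,\hf(x_0)+s)$, refit the estimator, and call its prediction at $x_i$ $u_i(s)$. Let $m_i$ be the lower median of $u_i(s)$ under $s\sim\mu$, and put $e=f(x_0)-\hf(x_0)$. The set
$$
\{s:|u_i(s)-f(x_i)|\geq|m_i-f(x_i)|\}
$$
has $\mu$-measure at least $1/2$. When $|e|\leq t_0$, it therefore contains $e+\epsilon_0$ with conditional probability at least $\alpha/4$, given $X,Y,x_0$. But $s=e+\epsilon_0$ makes the inserted pair equal to $(x_0,y_0)$. The modified training set is then an i.i.d.\ sample independent of $x_i$. Thus
$$
\mE\big[(m_i-f(x_i))^2\,1\{|e|\leq t_0\}\big]
\leq\frac4\alpha\,\mE\big(u_i(e+\epsilon_0)-f(x_i)\big)^2=\frac4\alpha R(\hf,f).
$$
Let $\Pi$ be projection onto the ball of radius $\rho\sqrt n$ about $Y$, and use the fitted values $\Pi m$, where $m=(m_1,\ldots,m_n)$. Comparing with $\Pi f(X)$,
$$
\|\Pi m-f(X)\|^2\leq2\min\big(\|m-f(X)\|^2,\,4\rho^2n\big)+2(\|\epsilon\|-\rho\sqrt n)_+^2.
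$$
Since $\mP(|e|>t_0)\leq R(\hf,f)/t_0^2$, the first term contributes at most $8(1/\alpha+\rho^2/t_0^2)R(\hf,f)$ to the risk. This proves (i). For bounded errors, the remainder vanishes when $\rho$ is a bound on $|\epsilon_i|$.

\medskip\noindent{\it Singular errors.}
Choose $\rho$ so that $\nu$ restricted to $[-\rho,\rho]$ is not concentrated at one point, and let $L=4\rho$. For $a$ uniform on $[0,L]$ and any function $g$, the change of variable $y=a+t$ gives
\begin{align*}
\mE\big(a-g(a+\epsilon_1)\big)^2
&\geq\frac1L\int_\rho^{L-\rho}\int_{|t|\leq\rho}(y-g(y)-t)^2\,d\nu(t)\,dy\\
&\geq\frac12\min_b\int_{|t|\leq\rho}(t-b)^2\,d\nu(t)=:v_0>0.
\end{align*}
Let $Z$ be a Borel set of Lebesgue measure zero with $\nu(Z)=1$. By Fubini's theorem, $\nu(Z+t)=0$ for almost every $t$. Given $\eta>0$, we can therefore choose $t_k\in[0,\eta]$, $k=0,\ldots,\lfloor L/\eta\rfloor$, with $\nu(Z+t_j-t_k)=0$ for all $j\neq k$. Almost surely, $t_k+\epsilon_1$ belongs to $Z+t_j$ only for $j=k$, so it determines $k$.

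Partition $\mR^p$ into $E_1,E_2,E_3$ with $Q(E_1)=Q(E_2)=\beta$. For $a\in[0,L]$, let $f_a$ equal $a$ on $E_1$, zero on $E_2$, and $t_{\lfloor a/\eta\rfloor}$ on $E_3$. Let $\cF=\{f_a:a\in[0,L]\}$. Any training point in $E_3$ reveals $a$ to within $\eta$. Use this estimate on $E_1$ when it is available, and predict zero in all other cases. Then
$$
R_n(\cF)\leq\eta^2+(2\beta)^n\beta L^2.
$$
For each $i$, with probability $\beta^n$ we have $x_i\in E_1$ and all other training points in $E_2$. The uniform prior on $a$ thus gives $S_n(\cF)\geq\beta^nv_0$. Choosing $\beta$ and then $\eta$ small proves (ii).
\end{proof}

Part (i) is also informative for unbounded errors. With $\rho=\sigma$, the remainder tends to zero by the $L_1$ law of large numbers, and it is at most $\Var(\epsilon_1^2)/(2\sigma^2n)$ if the fourth moment is finite. Hence, for any fixed nonsingular $\nu$ and any sequence of problems, $R_n(\cF_n)\to0$ implies $S_n(\cF_n)\to0$. By Theorem \ref{thm:discrete}, this implication fails for every discrete $\nu$.

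\section{Discussion}

With normal errors, the two least squares findings of \citet{rt} that we started from are instances of general facts about minimax risk. The gap is nonnegative, and the limiting excess variance in RCp is its smallest possible value up to $O_\gamma(\sigma^2/n)$. Unlike the least squares findings, these facts depend on the error distribution. We close with some limitations and open questions.

\paragraph{The size of the remainder.}
The constant $C_\gamma$ in our proof is very large, so Theorem \ref{thm:gap} is useful as an asymptotic statement. For small $\gamma$, it improves on Theorem \ref{thm:sign} only when $\gamma$ exceeds a constant multiple of $n^{-1/2}$. We do not know whether the remainder can be made $O(\gamma/n)$ as $\gamma\to0$, or whether $C_\gamma$ can be made polynomial in $1/(1-\gamma)$.

\paragraph{Constructing the Same-X estimator.}
The estimator in Theorem \ref{thm:sign} comes from a compactness argument and may depend on $Q$. The one in Theorem \ref{thm:const} is explicit, and uses $Q$ only through a single unlabeled draw, but it loses a constant factor. An explicit construction with no loss under normal errors would be of interest.

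\paragraph{Other error distributions.}
Theorem \ref{thm:const} identifies the bounded error distributions for which the ordering holds up to a constant. We have not identified the distributions for which it holds with constant one. They include the normal and exclude some distributions with smooth positive densities.

\end{document}
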